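# Relaxed Quantile Regression with Any Exponent: Classifying Interval and Ellipsoid Losses with Exact Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals are often learned by minimizing a loss whose optimum has a prescribed coverage. Quantile regression is the classical example. Relaxed Quantile Regression (RQR) showed that there are others, and raised the hope that one of them finds short intervals under skewed noise. We determine what the others are. In every dimension, any rule that minimizes an expected loss over intervals or ellipsoids, has exact coverage, and commutes with affine changes of the target is width-regularized RQR with its square replaced by a power. We assume no continuity, convexity or invariance of the loss. The rule also determines its loss, with exactly two exceptions: quantile regression and RQR itself. The classification contains a branch with negative exponent $-q$. For coverage above one half and every unimodal noise density, each stationary interval of this two-output loss has exact coverage and is at most $1+3/(2q-1)$ times as wide as the shortest valid interval. Every rule outside this branch loses a factor of at least two in the worst case.

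## 1. Introduction

A useful prediction interval covers its target with a stated probability $\alpha$ and is as narrow as that requirement allows. Learning it through a loss function is convenient: the model needs two outputs, training is unchanged, and any property of the population minimizer holds conditionally on the input.

Quantile regression (Koenker & Bassett, 1978) obtains coverage in this way, but it fixes the two tail probabilities in advance. Pouplin et al. (2024) showed that this is unnecessary. Their RQR loss has exact coverage without fixing any quantile, and its regularized form RQR-W is designed to favor narrow intervals. This leaves two questions. Which losses have exact coverage? How close to the shortest interval can they come?

We make three contributions. **(1)** In Section 3.1 we classify the affine equivariant, loss-based rules with exact coverage, for intervals and for ellipsoids in any dimension. They form a two-parameter family. **(2)** We show that each rule has an essentially unique loss, apart from quantile regression and RQR. **(3)** In Section 3.2 we show that large negative exponents give nearly shortest intervals uniformly over unimodal noise, and that no other rules in the family do. We also give a volume guarantee for arbitrary noise densities. All results concern population risks.

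## 2. Background

**Setting.** Fix $\alpha\in(0,1)$. We condition on an input $\mathbf x$ and omit it from the notation. The target $Y$ takes values in $\mathbb R^d$. Let $\mathcal E$ be the manifold of nondegenerate ellipsoids. Each is uniquely written as

$$E=\{y:r\le h\},\qquad r=|S(y-c)|,$$

where $h>0$ and $S$ is symmetric positive definite with $\det S=1$. For $d=1$ this is the interval $[c-h,c+h]$.

Let $\mathcal P$ be the class of strictly positive Schwartz probability densities. A *loss* is a Borel function $L:\mathcal E\times\mathbb R^d\to\mathbb R$ such that, on each compact subset of $\mathcal E$, the integral $\int|L(E,y)|(1+|y|)^{-N}dy$ is bounded for some $N$. Its risk is $R_L(E,f)=\int L(E,y)f(y)\,dy$.

**Definition 2.1 (Admissible Rule).** A rule $T$ assigns a nonempty set $T(f)\subseteq\mathcal E$ to each $f\in\mathcal P$. It is *admissible* if it has three properties.

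1. *Exact coverage:* $\int_Ef=\alpha$ for every $E\in T(f)$.
2. *Equivariance:* $T(gf)=gT(f)$ for every invertible affine map $g$, where $gf$ is the density of $g(Y)$.
3. *Elicitability:* some loss $L$ satisfies $T(f)=\arg\min_ER_L(E,f)$ for all $f\in\mathcal P$. We say that $L$ elicits $T$.

For intervals, equivariance says that the rule has no preferred origin, unit or direction of skew. It is required of the rule only, and not of the loss.

**Quantile Regression (QR).** Write $\rho_\alpha(u)=u_+-(1-\alpha)u$ for the pinball loss. The two pinball losses of the equal-tailed interval sum to $(1-\alpha)h+(r-h)_+$.

**Relaxed Quantile Regression (RQR).** In our coordinates, the loss of Pouplin et al. (2024) is $\rho_\alpha(r^2-h^2)$. With its coverage correction, RQR-W is

$$\rho_{\alpha+2\lambda}(r^2-h^2)+2\lambda h^2=\rho_\alpha(r^2-h^2)+2\lambda r^2 .$$

De Leon et al. (2026) identified the target of RQR as the interval of coverage $\alpha$ with $\mathbb E[Y\mid Y\in E]=\mathbb EY$. The symmetric Tube loss of Anand et al. (2024) is $\rho_\alpha(r-h)$.

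**Evaluation.** Let $w(f)$ be the length of the shortest interval with probability at least $\alpha$. The shortest interval is known not to be elicitable over various rich classes (Brehmer & Gneiting, 2021; Fissler et al., 2021). We therefore assess an interval rule by

$$C(T)=\sup\{|E|/w(f):\ f\in\mathcal P\text{ unimodal},\ E\in T(f)\}.$$

*Table 1. Interval methods in the parametrization (1) below, for $\alpha>1/2$.*

| Method | $(p,\gamma)$ | $C(T)$ | Unique loss |
|---|---|---|---|
| QR | $(1,0)$ | $\infty$ | no |
| RQR | $(2,\alpha-1)$ | $\infty$ | no |
| RQR-W, $\lambda>0$ | $(2,\alpha-1+2\lambda)$ | $\infty$ | yes |
| Symmetric Tube | $(1,\alpha-1)$ | $\ge2$ | yes |
| Inverse power, $q>1$ | $(-q,0)$ | $1+\Theta(1/q)$ | yes |

## 3. Relaxed Quantile Regression with Any Exponent

### 3.1 What Exact Coverage Forces

Let $\phi_p(t)=t^p/p$ for $p\ne0$, and $\phi_0=\log$. Define the *power loss*

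$$\mathcal L_{p,\gamma}(E,y)=(1-\alpha)\phi_p(h)+\big(\phi_p(r)-\phi_p(h)\big)_++\gamma\,\phi_p(r).\tag{1}$$

We always require $p>-d$ or $\gamma=0$, which is the condition for local integrability. Equivalently,

$$\mathcal L_{p,\gamma}=\rho_\alpha\big(\phi_p(r)-\phi_p(h)\big)+\beta\,\phi_p(r),\qquad\beta=\gamma+1-\alpha.\tag{2}$$

This is RQR-W with exponent $p$ and $\beta=2\lambda$. Let $T_{p,\gamma}(f)$ be the set of its risk minimizers. All proofs are in Appendix B.

**Theorem 3.1 (Classification).** *Let $d\ge1$. A rule is admissible if and only if it equals $T_{p,\gamma}$ for a pair $(p,\gamma)$ whose risk attains its minimum for every $f\in\mathcal P$. The pair is unique.*

**Proposition 3.2 (Existence of Solutions).** *Let $p_d=2d/(d+1)$. The minimum is attained for every $f\in\mathcal P$ in each of these cases:*

- *$\beta>0$;*
- *$\beta=0$ and $p>p_d$;*
- *$\beta=0$ and $d=p=1$.*

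*It is attained for no $f\in\mathcal P$ if $\beta<0$, or if $\beta=0$ and $p<p_d$.*

This decides every pair for intervals. For each $d\ge2$ it leaves undecided the single pair with $\beta=0$ and $p=p_d$.

**Theorem 3.3 (Uniqueness of the Loss).** *Suppose that $L$ elicits an admissible rule $T_{p,\gamma}$. Then*

$$L(E,y)=\chi\,\mathcal L_{p,\gamma}(E,y)+k(y)\quad\text{almost everywhere}$$

*for a constant $\chi>0$ and a function $k$, unless $d=1$ and the rule is QR or RQR. In both exceptional cases there are other eliciting losses.*

Consequently, any new pointwise regularizer that keeps a rule admissible reproduces a rule already given by (1).

### 3.2 Proposed Resolution: Negative Exponents

For $q>0$, the loss $\mathcal L_{-q,0}$ is proportional to

$$(h^{-q}-r^{-q})_+-(1-\alpha)h^{-q}.\tag{3}$$

It is not convex, but under unimodal noise all its stationary points are good.

**Theorem 3.4 (Nearly Shortest Intervals).** *Let $d=1$, $\alpha>1/2$ and $q>1/2$. For every unimodal density $f$, with no smoothness or moment assumption, the risk of (3) has a minimizer. Every stationary point $E$ satisfies*

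$$\mathbb P(Y\in E)=\alpha,\qquad |E|\le\frac{2q+2}{2q-1}\,w(f).$$

The classification gives a converse that applies to all losses.

**Theorem 3.5 (Necessity of Negative Exponents).** *Let $d=1$ and $\alpha>1/2$. If an admissible rule has $C(T)<2$, then it is elicited by (3) for some $q>1$. For every $q>1$,*

$$\frac{2q}{2q-1}\le C(T_{-q,0})\le\frac{2q+2}{2q-1}.$$

*QR and all admissible rules with $p>1$ have $C(T)=\infty$.*

Without unimodality, we compare against regions of slightly larger coverage.

**Theorem 3.6 (Arbitrary Noise).** *Let $d\ge1$ and $q>0$, and let $Y$ have any density. The risk of (3) has a minimizer. Every minimizer $E$ has coverage exactly $\alpha$, and*

$$\operatorname{vol}(E)\le\Big(\frac{1-\alpha}{\delta}\Big)^{d/q}\operatorname{vol}(E')$$

*for every $\delta>0$ and every ellipsoid $E'$ of probability at least $\alpha+\delta$.*

### 3.3 Gradient Analysis of the Power Objective

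The risk $R$ of (1) satisfies

$$\partial_hR=h^{p-1}\big(\mathbb P(Y\in E)-\alpha\big),\tag{4}$$

so every stationary point has exact coverage. For $d=1$, put $\psi(u)=|u|^{p-1}\operatorname{sign}u$. Then

$$-\partial_cR=\mathbb E\big[(\gamma+\mathbb I_{Y\notin E})\,\psi(Y-c)\big],\tag{5}$$

read as a principal value when $p\le0$.

Equation (5) places the interval. For $p>1$, distant observations pull hardest on its center. For QR, all uncovered observations pull equally. For $\gamma=0$ and $p=-q$, the pull comes mainly from observations within about $h/q$ of an endpoint. The equation then balances two local averages of the density. It approximates the condition $f(c-h)=f(c+h)$ satisfied by the shortest interval.

## 4. Conclusion

Exact coverage, affine equivariance and loss minimization together force the form of RQR-W, up to its exponent. For intervals, only negative exponents come within a factor below two of the shortest width on all unimodal noise.

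We have not studied rules without equivariance, finite-sample behavior or neural network training. A larger $q$ places the interval using fewer observations, so choosing it from data is a natural next problem.

## A. Extended Related Work

**Elicitable intervals.** The closest results are those of Brehmer & Gneiting (2021) and Fissler et al. (2021). They examine specified types of interval: equal-tailed, shortest, modal, or with a prescribed endpoint or midpoint. Theorem 3.1 leaves the type unknown and solves for it. Its scalar precedents are the characterizations of elicitable risk measures by Bellini & Bignozzi (2015) and Ziegel (2016).

**Osband's principle.** Expressing the gradient of a loss through moment conditions, and then using symmetry of the Hessian, is due to Osband (1985) and Fissler & Ziegel (2016). There, the moment conditions and smoothness are assumptions. We derive both, using the standard tools of group convolution and transversality.

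**Learning small regions.** De Leon et al. (2026) recover the shortest interval through a tilt that depends on the distribution. Su et al. (2026) and Braun et al. (2026) alternate between separate objectives for placement and coverage. Like (3), their placement objectives concentrate near the boundary of the region. Bach (2025) uses a convex loss with a function-valued output.

For $\gamma=0$, formula (1) is the representation of Rockafellar & Uryasev (2000) for the conditional value-at-risk of $\phi_p(r)$. The case $p=2$ corresponds to the ellipsoids of Gotoh & Takeda (2008).

## B. Theory and Proofs

We use the following fact about any law with a density:

**(F)** Thin slabs have uniformly small probability. Hence, for any $v,\varepsilon>0$, the ellipsoids of volume at most $v$ and probability at least $\varepsilon$ form a compact set.

The first statement follows from tightness and absolute continuity. It bounds the shortest axis from below. The volume then bounds the longest axis, and tightness bounds the center.

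### B.1 Proof of Theorems 3.1 and 3.3

Replacing $(E,y)$ by $(gE,gy)$ multiplies $\mathcal L_{p,\gamma}$ by $|\det g|^{p/d}$, or adds a constant if $p=0$. Together with (4), this shows that $T_{p,\gamma}$ is admissible whenever minimizers always exist. For the converse, fix an admissible rule $T$.

**Notation.** Let $G$ be the affine group, $K=O(d)$, and $B$ the closed unit ball. Let $\mathfrak t$ be the space of vector fields $\xi(z)=v+Az$ with $A$ symmetric. The curves $\exp(s\xi)B$ identify $\mathfrak t$ with the tangent space of $\mathcal E$ at $B$. Put $n=\dim\mathfrak t\ge2$.

Under $K$, the space $\mathfrak t$ splits into the constant fields $v$, the multiples of $\iota(z)=z$, and the traceless fields $A$. The last summand is absent if $d=1$. These representations are irreducible and inequivalent, and each has only scalar equivariant endomorphisms.

For a tempered distribution $W$, write $\partial_\xi W=\xi\cdot\nabla W$. Then

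$$\tfrac{d}{ds}\big|_{s=0}\langle W,\exp(s\xi)f\rangle=\langle\partial_\xi W,f\rangle .$$

Let $\mathcal C=\{f\in\mathcal P:B\in T(f)\}$, and let $\mathcal N$ be the space of tempered distributions that annihilate $\mathcal C$. Both are $K$-invariant. Exact coverage gives $V:=\mathbb I_B-\alpha\in\mathcal N$. If $\sigma$ is surface measure on the unit sphere and $\nu_\xi(z)=\xi(z)\cdot z$, then $\partial_\xi V=-\nu_\xi\sigma$.

**Step 1: The loss may be taken smooth.** For a loss $L$, put $L^g(E,y)=L(gE,gy)$ and $\Lambda_L(g)=L(gB,g\,\cdot)$. Since $R_{L^g}(E,f)=R_L(gE,gf)$, equivariance shows that $L^g$ elicits $T$ whenever $L$ does.

Call $L$ *regular* if $\Lambda_L$ is locally a $C^\infty$ map from $G$ into some space $L^1((1+|z|)^{-N}dz)$. In that case $R_L(gB,f)=\langle\Lambda_L(g),g^{-1}f\rangle$ is smooth in $g$. Power losses are regular by their scaling property.

Let $L$ elicit $T$. Take a smooth, compactly supported probability density $\kappa$ with respect to right Haar measure, and set $L_\kappa=\int L^g\kappa(g)\,dg$. All the $L^g$ have the same minimizers, so $L_\kappa$ elicits $T$. It is regular because

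$$\Lambda_{L_\kappa}(g)=\int\Lambda_L(g')\,\kappa(g'g^{-1})\,dg'.$$

Thus the set $\mathcal S$ of regular losses eliciting $T$ is nonempty. It is closed under sums, under $L\mapsto L^g$, and under averaging over $K$.

**Step 2: Gradient and Hessian.** For regular $L$, define a distribution $D_L(\xi)$ by

$$\langle D_L(\xi),f\rangle=\tfrac d{ds}\big|_{s=0}R_L(\exp(s\xi)B,f).$$

The product rule gives

$$D_L(\xi)=-\partial_\xi L(B,\cdot)+\text{a locally integrable function}.\tag{6}$$

If $L\in\mathcal S$, first-order optimality gives $D_L(\xi)\in\mathcal N$.

Let $f\in\mathcal C$. For every $s$, the ellipsoid $\exp(s\zeta)B$ is stationary for the density $\exp(s\zeta)f$. Differentiating this identity at $s=0$ shows that the Hessian of $R_L(\cdot,f)$ at $B$ is

$$H_{L,f}(\xi,\zeta)=-\langle\partial_\zeta D_L(\xi),f\rangle.\tag{7}$$

It is symmetric and positive semidefinite. Symmetry for all $f\in\mathcal C$ yields

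$$\partial_\zeta D_L(\xi)-\partial_\xi D_L(\zeta)\in\mathcal N.\tag{8}$$

**Step 3: There are at most $n$ moment conditions.** We claim that $\dim\mathcal N\le n$, and that some $f_*\in\mathcal C$ satisfies

$$W\in\mathcal N,\quad\langle\partial_\zeta W,f_*\rangle=0\ \text{ for all }\zeta\in\mathfrak t\quad\Longrightarrow\quad W=0.\tag{9}$$

Take linearly independent $W_1,\dots,W_m\in\mathcal N$. Let $f_0$ be the standard Gaussian density, and $\mathcal B$ the Fréchet space of smooth functions that are bounded together with all their derivatives. For $u\in\mathcal B$, define

$$F_u:G\to\mathbb R^m,\qquad F_u(g)=\big(\langle W_i,g(uf_0)\rangle\big)_{i\le m}.$$

For each $g$, the linear map $u\mapsto F_u(g)$ is onto, because the functions $g(uf_0)$ include all compactly supported test functions. Given a compact set $Q\subset G$, a single finite-dimensional subspace $\mathcal B_Q$ therefore maps onto $\mathbb R^m$ at every $g$ in a neighborhood of $Q$.

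The parametric form of Sard's theorem says that a regular value of a smooth map $F(g,t)$ is a regular value of $F(\cdot,t)$ for almost every $t$. Apply it to $F_{u+t}(g)$ with $t\in\mathcal B_Q$. It follows that the functions $u$ for which $dF_u$ is onto at every zero in $Q$ are dense in $\mathcal B$. They also form an open set.

Exhaust $G$ by compact sets. Baire's theorem gives a $u$ in the open set $\{\inf u>0\}$ for which $0$ is a regular value of $F_u$ on all of $G$. Rescale it so that $f=uf_0\in\mathcal P$.

Since $T(f)$ is nonempty, there is a $g$ with $f_*:=gf\in\mathcal C$. Then $F_u(g)=0$, so

$$\zeta\mapsto\big(\langle\partial_\zeta W_i,f_*\rangle\big)_{i\le m}$$

maps the affine vector fields onto $\mathbb R^m$. Skew-symmetric fields map to zero, since $\mathcal C$ is $K$-invariant. Hence $\mathfrak t$ already maps onto $\mathbb R^m$, and $m\le n$. Taking the $W_i$ to be a basis of $\mathcal N$ gives (9).

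**Step 4: Some loss has a nondegenerate, rotation-equivariant gradient.** By (7) and (9), the kernel of $D_L$ is the null space of $H_{L,f_*}$ for every $L\in\mathcal S$.

Suppose that some $\xi=v+Az\ne0$ lay in all these kernels. Applying this to $L^{\exp(s\xi)}$ would show that $R_L(\exp(s\xi)B,f_*)$ is constant in $s$. All these ellipsoids would then be minimizers and have probability $\alpha$. But they become arbitrarily thin in one direction of time if $A\neq0$, and they drift to infinity if $A=0$. Either case is a contradiction.

A finite sum of members of $\mathcal S$ therefore has a positive definite Hessian at $f_*$. Average this sum over $K$ to obtain $\bar L\in\mathcal S$. Its Hessian is an average of continuously varying positive semidefinite forms, one of which is definite, so it is definite too.

Thus $D:=D_{\bar L}$ is injective and $K$-equivariant. By Step 3, it is an isomorphism from $\mathfrak t$ onto $\mathcal N$. The $K$-invariant elements of $\mathcal N$ form a line, so $D(\iota)$ is a multiple of $V$. The multiple is positive by (7). Rescale $\bar L$ so that $D(\iota)=V$.

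**Step 5: The gradient is that of a power loss.** Apply (8) with $\zeta=\iota$. By Schur's lemma there are real numbers $p,p'$ such that

$$\partial_\iota D(v)-\partial_vV=(p-1)D(v),\qquad \partial_\iota D(A)-\partial_AV=p'D(A).$$

Particular solutions are $-\mathbb I_{|z|>1}|z|^{p-2}z\cdot v$ and $-\mathbb I_{|z|>1}|z|^{p'-2}z\cdot Az$. Subtracting them leaves $K$-equivariant families of distributions $U_v$ and $U_A$, homogeneous of degrees $p-1$ and $p'$.

Dilations and $K$ act transitively on $\mathbb R^d\setminus\{0\}$. So these families are smooth there and are determined by their values at the first coordinate vector. Invariance under its stabilizer makes those values multiples of $v_1$ and $A_{11}$. Hence, away from the origin,

$$D(v)=-\omega\,|z|^{p-2}z\cdot v,\qquad D(A)=-\omega'\,|z|^{p'-2}z\cdot Az,\tag{10}$$

where $\omega=\gamma+\mathbb I_{|z|>1}$ and $\omega'=\gamma'+\mathbb I_{|z|>1}$ for some constants $\gamma,\gamma'$.

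Suppose $d\ge2$. Choose $v$, $A$ and a unit vector $\theta\perp v$ with $v\cdot A\theta\ne0$. By (8), $\partial_vD(A)-\partial_AD(v)$ is an odd element of $\mathcal N$, so it equals $D(v')$ for some constant field $v'$. Evaluating at $z=t\theta$, with $t>0$ and $t\neq1$, gives

$$2\omega'\,t^{p'-1}\,v\cdot A\theta=\omega\,t^{p-1}\,(v\cdot A\theta+v'\cdot\theta).$$

The function $\omega'$ is nonzero on at least one side of $t=1$. Therefore $p'=p$, and $\omega'$ is a constant multiple of $\omega$. Both jump by one at $t=1$, so $\gamma'=\gamma$.

It remains to treat the origin, for any $d$. For a compactly supported test function $\varphi$, homogeneity and (6) give, as $\varepsilon\to0$,

$$\varepsilon^{p+d-1}\langle U_v,\varphi\rangle=\langle U_v,\varphi(\cdot/\varepsilon)\rangle=o(\varepsilon^{-1}),\qquad\varepsilon^{p+d}\langle U_A,\varphi\rangle=o(1).$$

If $p\le-d$, both families vanish and $\gamma=0$.

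If $p>-d$, the distributions $U_v+\gamma\partial_v\phi_p(|z|)$ and $U_A+\gamma\partial_A\phi_p(|z|)$ are supported at the origin. A derivative of order $j$ of the Dirac mass has degree $-d-j$ and parity $(-1)^j$. The first distribution is odd and has degree above $-d-1$, while the second has degree above $-d$. So both vanish.

We conclude that $D(\iota)=V$ and, for constant or traceless $\xi$,

$$D(\xi)=-\partial_\xi\big[(\phi_p(|z|)-\phi_p(1))_++\gamma\phi_p(|z|)\big].$$

These are the derivatives of (1). Thus $D=D_{L_*}$, where $L_*=\mathcal L_{p,\gamma}$.

**Step 6: Other gradients are multiples of $D$, with two exceptions.** Let $L\in\mathcal S$. Then $D_L=D\circ\Gamma$ for a linear map $\Gamma$ on $\mathfrak t$.

By (10), near the unit sphere every element of $\mathcal N$ is a bounded function, and $\partial_\zeta D(\xi)$ equals $-\nu_\xi\nu_\zeta\sigma$ plus a bounded function. The singular part of (8) therefore gives $\nu_{\Gamma\xi}\nu_\zeta=\nu_\xi\nu_{\Gamma\zeta}$ on the sphere. Taking $\zeta=\iota$, we obtain

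$$\nu_{\Gamma\xi}=\mu\,\nu_\xi,\qquad\mu:=\nu_{\Gamma\iota}.$$

So multiplication by $\mu$ preserves a finite-dimensional space of functions containing $1$. Hence $\mu$ satisfies a polynomial equation and takes finitely many values. If $d\geq2$, the sphere is connected and $\mu$ is constant. Since $\xi\mapsto\nu_\xi$ is injective on the sphere, $\Gamma$ is then scalar.

Now let $d=1$ and suppose that $\Gamma$ is not scalar. The fields $\xi_\pm=(z\pm1)/2$ are eigenvectors of $\Gamma$, with distinct eigenvalues $\mu(\pm1)$. Comparing (8) for $L$ and for $\bar L$ gives $\partial_{\xi_-}D(\xi_+)\in\mathcal N$. With $W=D(1)$, this reads

$$(z-1)(V+W)'\in\operatorname{span}(V,W).$$

Taking even parts away from $\{0,\pm1\}$ shows that $(p-1)\omega|z|^{p-2}$ is a multiple of $V$.

- If $p\ne1$, this forces $p=2$ and $\gamma=\alpha-1$, the parameters of RQR.
- If $p=1$, then $W'$ has a point mass $-2\gamma$ at the origin, while $V$ and $W$ are functions. So $\gamma=0$, which gives the parameters of QR.

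**Step 7: Conclusion.** Suppose first that the parameters are not exceptional. Apply Step 6 to every $L^g$. For each $L\in\mathcal S$ we obtain a function $\chi$ on $\mathcal E$ such that

$$dR_L(\cdot,f)=\chi\,dR_{L_*}(\cdot,f)\quad\text{for every Schwartz function }f.$$

As $f$ varies, the covectors $dR_{L_*}(\cdot,f)$ span each cotangent space, because $D$ is injective. Thus $\chi$ is smooth. Exterior differentiation gives $d\chi\wedge dR_{L_*}(\cdot,f)=0$ for all $f$. Since $n\ge2$, it follows that $d\chi=0$.

The manifold $\mathcal E$ is connected, so $L=\chi L_*+k(y)$ with $\chi$ constant. For $\bar L$ the constant is one, which proves $T=T_{p,\gamma}$.

Now let $L$ be any loss eliciting $T$. Each $L_\kappa$ has the form just found. As $\kappa$ concentrates at the identity, $L_\kappa\to L$ in $L^1_{\rm loc}(\mathcal E\times\mathbb R^d)$, and the functions $\chi L_*+k(y)$ form a closed subspace. So $L$ has this form almost everywhere. The constant is positive, since otherwise $L_\kappa$ would not elicit $T$.

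In the exceptional cases, the inclusions $V,W\in\mathcal N$ say that every interval in $T(f)$ has coverage $\alpha$ and is, respectively, equal-tailed or mean-preserving. At most one interval does so. For RQR, this holds because the conditional mean of a window of probability $\alpha$ strictly increases as the window moves right. The set $T_{p,\gamma}(f)$ is nonempty by Proposition 3.2 and obeys the same equations. So again $T=T_{p,\gamma}$.

Both exceptions have other losses. For QR, give the two pinball losses unequal weights. For RQR, use $\rho_\alpha(y^4-\ell_E(y))$, where $\ell_E$ is the line that agrees with $y^4$ at the endpoints of $E$. Its risk is convex in the coefficients of the line, with gradient $\mathbb E[(\mathbb I_{Y\in E}-\alpha)(1,Y)]$. This vanishes exactly at the RQR interval.

Finally, suppose that two power losses elicit $T$. Their maps $v\mapsto D_L(v)$ are equivariant maps into $\mathcal N\cong\mathfrak t$, so they are proportional. They have the same jump at the sphere, so they are equal. By (10), their parameters agree. ∎

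### B.2 Proof of Proposition 3.2

If $p\le-d$, then $\gamma=0$ and Theorem 3.6 applies. Assume $p>-d$.

By (4), the best $h$ for given $(c,S)$ is the $\alpha$-quantile of $r$. Let $\bar R(c,S)$ be the resulting risk, which is continuous. Taking $S=\mathrm{Id}$ and $h=|c|\to\infty$ in (2), the rapid decay of $f$ gives

$$R=\beta\,\phi_p(|c|)+O(|c|^{p-1}).\tag{11}$$

**The case $\beta>0$.** As $(c,S)$ leaves compact sets, $r\to\infty$ in probability by (F). The uniform bound $\mathbb P(r\le t)=O(t^d)$ makes the negative part of $\phi_p(r)$ uniformly integrable, and $\bar R\ge\beta\,\mathbb E\phi_p(r)$. For $p\ge0$ it follows that $\bar R\to\infty$. For $p<0$ we get $\liminf\bar R\ge0$, while (11) supplies a negative value. In both cases the minimum is attained.

**The case $\beta<0$.** For $p\ge0$, the risk is unbounded below by (11). For $p<0$, it is positive by (2) and has infimum zero by (11).

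**The case $\beta=0$, $p<p_d$.** The risk is positive, so it suffices to show that its infimum is zero. For $p\le0$ this follows from (11). For $p>0$, take

$$S=\operatorname{diag}(t^{1-d},t,\dots,t),\qquad Sc=(t^{d+1},0,\dots,0),\qquad h=t^{d+1}.$$

Then $\mathbb E|r^2-h^2|=O(t^2)$. Since $p\le2$, we have $|r^p-h^p|\le h^{p-2}|r^2-h^2|$. So the risk is $O(t^{2+(d+1)(p-2)})$, which tends to zero.

**The case $\beta=0$, $p>p_d$.** Put $m=\|S\|^2+|S^2c|$. It tends to infinity as $(c,S)$ leaves compact sets. Since $\|S^{-1}\|\le\|S\|^{d-1}$, we have $|Sc|\le m^{(d+1)/2}$, and hence $r^2\le4m^{d+1}$ on $B$.

The nonconstant coefficients of the quadratic polynomial $r^2$ have norm comparable to $m$. By equivalence of norms, so do its oscillation and its Lipschitz constant on $B$. Thus $B$ contains two sets, of volume bounded below, on which the values of $r^2$ are separated by a constant times $m$. The corresponding values of $r^p$ are separated by a constant times $m^{p/2}$ if $p\ge2$, and times $m^{1+(d+1)(p/2-1)}$ if $p\le2$.

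For any $h$, the value $h^p$ is at least half this separation away from the values on one of the two sets. Since $f$ is bounded below on $B$, we get $\bar R\to\infty$.

**The case $\beta=0$, $d=p=1$.** Let $a$ be the $(1-\alpha)$-quantile of $Y$ and let $U(x)=\mathbb E(Y-x)_+>0$. As $c\to+\infty$, $\bar R(c)$ tends to $\mathbb E\rho_\alpha(a-Y)$. For $c>a$, the interval $[a,2c-a]$ has risk

$$\mathbb E\rho_\alpha(a-Y)+U(2c-a)-2(1-\alpha)U(c).$$

Since $U$ decays faster than every power, $U(2c-a)<2(1-\alpha)U(c)$ for some $c$. So $\inf\bar R$ lies strictly below the limit at $+\infty$. The reflected argument handles $-\infty$, and the minimum is attained. ∎

### B.3 Proof of Theorem 3.4

Existence follows from Theorem 3.6. The loss is locally Lipschitz in $(c,h)$, uniformly in $y$, and is differentiable unless $r=h$. So (4) and (5) hold for any density.

Rescale so that the stationary interval is $[-1,1]$. It has probability $\alpha$. With the probability kernel $k(t)=qt^{-q-1}$ on $[1,\infty)$, equation (5) becomes

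$$\int_1^\infty f(t)k(t)\,dt=\int_1^\infty f(-t)k(t)\,dt=:m>0.$$

Thus $f\ge m$ somewhere on each side of $[-1,1]$. By unimodality, $\{f\ge m\}$ is an interval containing $[-1,1]$. Let $z$ be its right endpoint.

Let $[a,b]$ have probability at least $\alpha$ and length $\ell<2$. It cannot lie inside $[-1,1]$, where $f\geq m$. After reflecting if necessary, we may assume $a>-1$ and $b>1$. Also $a<1$, because $\alpha>1/2$. Comparing probabilities gives $\int_1^bf\ge\int_{-1}^af\ge m(a+1)$.

Put $t=\min(b,z)$. Since $k$ is decreasing,

$$
\begin{aligned}
m(2-\ell)&\le\int_1^b(f-m)\le\int_1^t(f-m)\le\frac1{k(t)}\int_1^t(f-m)k\\
&=\frac1{k(t)}\int_t^\infty(m-f)k\le\frac{mt}{q}.
\end{aligned}
$$

As $t\le b<1+\ell$, we obtain $\ell\ge(2q-1)/(q+1)$. Therefore $2/w(f)\le(2q+2)/(2q-1)$. ∎

### B.4 Proof of Theorem 3.5

The upper bound is Theorem 3.4. For the lower bounds, Theorem 3.1 and Proposition 3.2 give $T=T_{p,\gamma}$ with $1+\gamma\ge\alpha$.

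**Test densities.** For small $\delta$, put $M=\delta^{-2}$ and $\eta=(1-\alpha)/M$. Form a law from two parts:

- a *body*, with an atom of mass $\alpha-\delta$ at $0$ and density $\delta$ on $[0,1]$;
- a *tail*, with density $\eta$ on $[-M,0]$.

Convolve it with $N(0,\delta^2)$ to obtain $f_\delta\in\mathcal P$. Convolution with a log-concave density preserves unimodality (Ibragimov, 1956), so $f_\delta$ is unimodal. The Gaussian mass beyond any fixed distance is smaller than every power of $\delta$.

An interval $[a,b]$ of bounded length receives mass $O(\eta)=o(\delta)$ from the tail. To have probability at least $\alpha$, it must therefore satisfy $a\le o(1)$ and $b\ge1-o(1)$. Conversely, for fixed $\varepsilon>0$, the interval $[-\varepsilon,1+\varepsilon]$ has probability above $\alpha$ when $\delta$ is small. Hence $w(f_\delta)\to1$.

**The limiting equation.** Suppose $C(T)<2$, and choose $[a,b]\in T(f_\delta)$. Along a subsequence, $a\to-x\le0$, and the center and half-width converge to limits $c$ and $h$. These satisfy $1\le2h\le C(T)<2$, and therefore $0<c<1$.

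The interval contains tail mass $\eta(x+o(1))$. By exact coverage, it omits the same amount of the body. If $x>0$, all but a negligible part of that omitted mass lies on the right. This forces $b\to1$, so $2h=1+x$. Whether or not $x>0$, the omitted body contributes $\eta(xh^{p-1}+o(1))$ to $\mathbb E[\mathbb I_{Y\notin E}\,\psi(Y-c)]$.

The omitted tail contributes $-(1+o(1))J$, where $J=\eta\int_h^Mt^{p-1}dt$. Near $c$, the density equals $\delta$ up to an error that is negligible together with its derivative. So

$$\mathbb E\psi(Y-c)=-\alpha c^{p-1}+o(1)-(1+o(1))J.$$

Setting (5) to zero gives

$$(1+\gamma+o(1))J+\gamma\big(\alpha c^{p-1}+o(1)\big)=\eta\big(xh^{p-1}+o(1)\big).\tag{12}$$

**Cases.**

- If $p>1$, then $J\to\infty$, which contradicts (12).
- If $p=1$, then $J\to1-\alpha$, and (12) forces $\gamma=\alpha-1$. For this value, repeat the construction with the tail on $[0,M]$. Again $w(f_\delta)\to1$ and $c>0$. The right side of (5) now tends to $(1+\gamma)(1-\alpha)-\gamma\alpha=2\alpha(1-\alpha)\ne0$, a contradiction.
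- If $p<1$, then $J\to0$, so (12) forces $\gamma=0$.
- If $\gamma=0$ and $p\ge0$, then $J/\eta\to\infty$, which contradicts (12).

Only $\gamma=0$ with $p=-q<0$ remains. Here $J/\eta\to h^{-q}/q$, so (12) gives $x=h/q>0$. Hence $2h=1+h/q$. Since $2h\le C(T)<2$, we conclude that $q>1$ and $C(T)\ge2q/(2q-1)$. For $q>1$ this bound also holds trivially if $C(T)\ge2$.

Finally, the contradictions for $p>1$ and for QR use only that the widths stay bounded. In the first case the body contributes $O(1)$ to (5), and in the second $\gamma=0$. So these rules have $C(T)=\infty$. ∎

### B.5 Proof of Theorem 3.6

Let $R$ be the risk of (3). Since $0\le(h^{-q}-r^{-q})_+\le h^{-q}\mathbb I_{y\notin E}$,

$$-(1-\alpha)h^{-q}\le R(E)\le\big(\alpha-\mathbb P(Y\in E)\big)h^{-q}.\tag{13}$$

Any ellipsoid of probability above $\alpha$ has negative risk. On a sublevel set $\{R\le-\varepsilon\}$, the volume is bounded and the probability exceeds $\alpha$. This set is compact by (F) and the continuity of $R$, so a minimizer exists. Every minimizer $E$ has coverage $\alpha$ by (4).

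If $E'$ has radius parameter $h'$ and probability at least $\alpha+\delta$, then (13) gives

$$-(1-\alpha)h^{-q}\le R(E)\le R(E')\le-\delta\,(h')^{-q}.$$

Thus $h/h'\le((1-\alpha)/\delta)^{1/q}$. Volume is proportional to $h^d$, which completes the proof. ∎
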